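# A Short Proof of Near-Optimal Regret for Lipschitz Bandits with One Stored Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipschitz bandits model sequential decisions over a continuum of arms in which nearby arms have similar rewards. The main theorem of *Efficient Algorithms for Lipschitz Bandits* (Anonymous, 2024) asserts that regret $\tilde O(T^{(d_z+1)/(d_z+2)})$ is attainable with $O(1)$ stored arms and $O(T)$ time, where $T$ is the horizon and $d_z$ is the zooming dimension. We give a short, self-contained proof of this guarantee through a simpler algorithm. The algorithm searches for arms that reach a target value. Whenever the search fails, it lowers the target in proportion to the side of the smallest cube it has visited. It stores one arm, never compares two arms, and has no depth limit, phase budget or exploitation phase. The analysis rests on a single invariant, and the only outside result it uses is Hoeffding's inequality.

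## 1 Introduction

In a Lipschitz bandit problem, a learner repeatedly picks a point of $[0,1]^d$ and receives a random reward whose mean is an unknown Lipschitz function of that point. Adaptive discretization achieves near-optimal regret by examining promising regions at finer scales (Kleinberg et al., 2019; Bubeck et al., 2011). The classical algorithms keep statistics for every region they create, so their memory can grow polynomially with the horizon.

The known small-memory algorithms pass over the space many times and remember only an *incumbent*, meaning the best arm or best estimate found so far. Their analyses must show that the optimal region is not lost, that each pass therefore leaves an accurate incumbent, and that this accuracy suffices for the depth scheduled in the next pass. We show that both the incumbent and the schedule can be dropped.

**Table 1: Small-memory algorithms with regret guarantee $\tilde O(T^{(d_z+1)/(d_z+2)})$, for fixed $d$**

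| Algorithm | Memory | A cube is tested against | Refinement is stopped by |
|---|---|---|---|
| MBAD (Anonymous, 2024) | two arms | an incumbent arm | the test or a phase budget |
| Log-Li (Zhu & Huang, 2025) | $O(\log T)$ bits | an incumbent estimate | the test or a depth limit |
| Descending Target (this paper) | one arm, $O(\log T)$ bits | a target above the optimum | the test alone |

### 1.1 Our Contributions

Our main observation is that the depth of a failed search measures how much too high its target was. Let $U$ be the target, $\mu^*$ the optimal mean and $\epsilon$ the smallest side length visited. When a search fails, $U-\mu^*$ lies between $\lambda\epsilon$ and $6\lambda\epsilon$ for a known constant $\lambda$. Subtracting $\lambda\epsilon$ from $U$ is therefore safe, and it removes a constant fraction of the excess.

This observation replaces the arguments about survival of the optimal region, accuracy of the incumbent and choice of schedule. An unfinished last pass needs no separate analysis. What remains is one union bound and the usual sum over scales.

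The result, Theorem 1, gives the regret, memory and time guarantees of Anonymous (2024, Theorem 2 and Table 1) under the same assumptions. It holds for every dimension and Lipschitz constant, and the algorithm is not told $d_z$. That paper states its theorem for MBAD. We establish the guarantee with a different algorithm and make no claim about MBAD itself.

### 1.2 Related Work

**Lipschitz bandits.** Kleinberg (2004) obtained nearly tight worst-case bounds on the interval. The zooming dimension is due to Kleinberg et al. (2019), and tree-based discretization was analyzed by Bubeck et al. (2011). Instance-dependent lower bounds appear in Slivkins (2014). Our final summation is the standard one from the analysis of the zooming algorithm; see Slivkins (2019, Chapter 4).

**Memory-efficient learning.** Liau et al. (2018) handled finitely many arms in constant space by resampling them in repeated passes. The works closest to ours are Anonymous (2024) and Zhu & Huang (2025). The latter uses iterative deepening to reach $O(\log T)$ bits and proves that this much space is necessary. From these two papers we take the repeated depth-first traversal of dyadic cubes and the fact that it needs no stack. Sharma et al. (2026) adapt the Log-Li scheme to dueling feedback, with a survival lemma, a shrinking-region lemma and a cleanup phase. Lyu & Huang (2026) study worst-case regret under joint memory and batch limits, also by comparison with a retained reference.

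**Search against a threshold.** Repeating a depth-first search while relaxing an optimistic bound is the idea of IDA\* (Korf, 1985), and our algorithm can be viewed as a noisy relative of it. Liu & Halpern (2020) test finitely many arms one at a time against an aspiration level, which drops when all of them fail. Salgia et al. (2021) prune a tree against an adaptive threshold in Gaussian process bandits. What we add is the rule for lowering the target and the short analysis it permits.

## 2 Problem Setup and Preliminaries

**Notations.** Distances and diameters are taken in the sup norm. A *dyadic cube* of side $h=2^{-i}$, for an integer $i\ge0$, is a set $C=x_C+[0,h]^d\subseteq[0,1]^d$ with $x_C\in h\mathbb Z^d$. We call $x_C$ its *corner*. Its *children* are the $2^d$ dyadic cubes of side $h/2$ that it contains. The notation $\tilde O$ hides powers of $\log T$ and constants independent of $T$.

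### 2.1 Problem Setup

Each arm $x\in\mathcal X=[0,1]^d$ has an unknown reward distribution on $[0,1]$ with mean $\mu(x)$, and
$$|\mu(x)-\mu(y)|\le L\|x-y\|_\infty\qquad\text{for all }x,y\in\mathcal X.$$
The Euclidean case is included by replacing $L$ with $L\sqrt d$. The learner knows $L$ and the horizon $T\ge2$. In round $t$ it pulls an arm $x_t$ and observes a fresh sample from that arm's distribution. With $\mu^*=\max_x\mu(x)$ and $\Delta(x)=\mu^*-\mu(x)$, the regret is
$$\mathbb R_{\mathcal X}(T)=\mathbb E\sum_{t=1}^T\Delta(x_t).$$

An arm must be in memory to be pulled. Discarding it erases its index, reward sum and pull count, although it may later be read again as a new arm. Space is measured by the number of stored arms, and time by the number of arithmetic operations. We also bound the size of the entire state in bits, so that nothing is hidden in auxiliary variables.

### 2.2 Covering Dimension and Zooming Dimension

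For each integer $j\ge0$, define the layer
$$\mathcal Y_j=\{x\in\mathcal X:\ 2^{-j}\le\Delta(x)<2^{1-j}\}.$$
Let $N_j$ be the least number of sets of diameter at most $2^{-j}$ that cover $\mathcal Y_j$. For a fixed multiplier $c\ge1$, the *zooming dimension* is
$$d_z=\min\{\beta\ge0:\ N_j\le c\,2^{\beta j}\text{ for all }j\ge0\}.$$
Since $N_j\le2^{dj}$, the minimum exists and is at most the covering dimension $d$. As in Anonymous (2024), only the layers are covered. No assumption is made on the size of the set of optimal arms.

## 3 Warm Up: Searching for a Fixed Target

This section describes a search for arms whose means reach a given number $U\le1$. Throughout, let
$$\lambda=L+1,\qquad \ell=\lceil\ln T\rceil.$$

**Algorithm overview.** The search samples a cube until the statistical error matches the side length. It refines the cube unless the cube falls clearly short of $U$. We call one execution of VISIT$(\mathcal X)$ a *sweep*.

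> **Algorithm 1** VISIT
>
> **Input:** a dyadic cube $C$ of side $h$. The target $U$ is a global variable.
>
> 1. Pull $x_C$ exactly $\ell h^{-2}$ times, and let $\bar r$ be the average of these rewards.
> 2. If $\bar r\ge U-2\lambda h$, *split* $C$: call VISIT on each child in turn. Otherwise, *dismiss* $C$.

**Theoretical result.** A sweep refines each region until the side length is comparable to the distance from the target.

**Lemma 1.** *Run successive sweeps for $T$ rounds in total, choosing each sweep's target $U\le1$ from the past observations. With probability at least $1-2/T$, every visit to a cube $C$, of side $h$, satisfies for all $x\in C$*
$$U-\mu(x)\le6\lambda h, \tag{1}$$
$$U-\mu(x)>\lambda h\quad\text{if $C$ is dismissed.} \tag{2}$$

Inequality (1) holds because the parent of $C$ passed the test, and (2) holds because $C$ failed it. The proof is in Appendix A.

## 4 Descending Target Algorithm

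This section gives the full algorithm and its guarantee.

**Algorithm overview.** The algorithm starts with the highest possible target and lowers it after every completed sweep. It halts immediately after the $T$-th pull, wherever that occurs.

> **Algorithm 2** Descending Target
>
> **Input:** horizon $T$, Lipschitz constant $L$.
>
> 1. Set $U\leftarrow1$. Let $\epsilon$, initially $1$, track the smallest side of any cube visited since the start of the run.
> 2. Repeat: call VISIT$(\mathcal X)$, then set $U\leftarrow U-\lambda\epsilon$.

**Exploration strategies.** Nothing forces a sweep to finish, and the search may spend all remaining rounds inside one small cube. This is harmless: as long as $U\ge\mu^*$, inequality (1) shows that small visited cubes contain only nearly optimal arms. For this reason no depth limit or exploitation phase is needed.

**Theoretical result.**

**Theorem 1.** *Algorithm 2 stores one arm and runs in $O(dT)$ time. On every instance with zooming dimension $d_z$ for the multiplier $c$,*
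$$\mathbb R_{\mathcal X}(T)\le2+4(cA)^{\frac1{d_z+2}}\,T^{\frac{d_z+1}{d_z+2}},\qquad\text{where } A=2(7\lambda)^{d+2}\,\ell\,(7+3\log_2T).$$
*For fixed $d$, $L$ and $c$, the time is thus $O(T)$ and the regret is*
$$O\!\left(T^{\frac{d_z+1}{d_z+2}}(\log T)^{\frac2{d_z+2}}\right).$$

Since $d_z\le d$, this also gives the worst-case rate $\tilde O(T^{(d+1)/(d+2)})$.

The proof, in Appendix B, establishes the invariant $0\le U-\mu^*\le6\lambda\epsilon$. The invariant implies that there are $O(\log T)$ sweeps, and that an arm with gap $\Delta$ is pulled only for cubes of side at least $\Delta/(6\lambda)$. Counting grid points in each layer then bounds the regret.

## 5 Conclusion and Discussion

Near-optimal regret in Lipschitz bandits does not require remembering a good arm. It suffices to keep an upper bound on the optimal mean and to let the depth of each failed search decide how far to lower it. Each visit affects the rest of the run only through one bit: whether the cube was split or dismissed.

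The algorithm needs $T$ and an upper bound on $L$. We have not optimized the constants, and repeating the sweeps accounts for one of the two logarithms in $A$.

## A Proof of Lemma 1

Hoeffding's inequality (Hoeffding, 1963) states that the average of $n$ independent $[0,1]$-valued variables differs from its expectation by more than $h$ with probability at most $2e^{-2nh^2}$.

Condition on the history at the start of the $k$-th visit. This fixes the cube $C$, and also whether its $\ell h^{-2}$ pulls fit within the horizon. If they do, then $|\bar r-\mu(x_C)|>h$ has probability at most $2e^{-2\ell}\le2/T^2$. There are at most $T$ visits. By a union bound and the Lipschitz condition, with probability at least $1-2/T$ every fully sampled visit satisfies
$$|\bar r-\mu(x)|\le h+Lh=\lambda h\qquad\text{for all }x\in C. \tag{3}$$
Call this the *clean event*, and assume that it holds.

For $C=\mathcal X$, inequality (1) follows from $U\le1$. Any other visited cube has a parent of side $2h$ that was split in the same sweep, so the parent's average was at least $U-4\lambda h$. Applying (3) to the parent gives $\mu(x)\ge U-6\lambda h$, which is (1).

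If $C$ is dismissed, then $\mu(x)\le\bar r+\lambda h<U-\lambda h$, which is (2). ∎

## B Proof of Theorem 1

The complement of the clean event contributes at most $T\cdot2/T=2$ to the regret. In the first three steps we assume the clean event.

**The invariant.** At all times,
$$0\le U-\mu^*\le6\lambda\epsilon. \tag{4}$$
Both inequalities hold initially. The upper bound is preserved when $U$ decreases. When $\epsilon$ decreases, it follows from (1) applied to the cube just entered. For the lower bound, consider the end of a sweep. The cubes dismissed in that sweep cover $\mathcal X$ and have sides at least $\epsilon$. So (2) gives $U-\mu^*>\lambda\epsilon$, and the update keeps $U\ge\mu^*$.

**The number of sweeps.** Each completed sweep subtracts $\lambda\epsilon$ from $U$, so by (4) at most six sweeps end with the same value of $\epsilon$. When a sweep ends, a cube of side $\epsilon$ has been fully sampled, so $\epsilon^{-2}\le T$. This leaves at most $1+\frac12\log_2T$ values of $\epsilon$. Including the unfinished sweep, there are at most
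$$K=7+3\log_2T$$
sweeps.

**The regret.** Fix $j\ge0$. If an arm $x\in\mathcal Y_j$ is pulled for a cube of side $h$, then (4) and (1) give
$$2^{-j}\le\mu^*-\mu(x)\le U-\mu(x)\le6\lambda h.$$
Thus $h\ge h_j$, where $h_j$ is the smallest dyadic side length that is at least $2^{-j}/(6\lambda)$. This has two consequences.

- Every pulled arm of $\mathcal Y_j$ lies on the grid $h_j\mathbb Z^d$. A set of diameter at most $2^{-j}$ contains at most $(6\lambda+1)^d\le(7\lambda)^d$ grid points. Hence at most $(7\lambda)^dN_j$ arms of $\mathcal Y_j$ are ever pulled.
- An arm is the corner of at most one cube of each side, and a sweep visits each cube at most once. Hence one sweep pulls a given arm of $\mathcal Y_j$ at most $\ell h_j^{-2}\left(1+\frac14+\frac1{16}+\cdots\right)\le48\lambda^2\ell\,4^j\le(7\lambda)^2\ell\,4^j$ times.

Each such pull costs less than $2^{1-j}$, so the total cost of the layer $\mathcal Y_j$ is at most
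$$K\cdot(7\lambda)^dN_j\cdot(7\lambda)^2\ell\,4^j\cdot2^{1-j}=A\,2^jN_j\le cA\,2^{(d_z+1)j}.$$

Now let $\delta>0$, and apply this bound to the layers with $2^{-j}\ge\delta$. Every other pull costs less than $2\delta$. Summing a geometric series with ratio at least $2$ gives
$$\mathbb R_{\mathcal X}(T)\le2+2\delta T+2cA\,\delta^{-(d_z+1)}.$$
The choice $\delta=(cA/T)^{1/(d_z+2)}$ yields the stated bound.

**Space and time.** This step holds on every run. Store the current cube as $(i,a)$, where its side is $2^{-i}$ and its corner is $2^{-i}a$. Its children are $(i+1,2a+b)$ for $b\in\{0,1\}^d$, taken in lexicographic order. The recursion is then carried out without a stack.

- After a split, move to $(i+1,2a)$.
- After a dismissal, repeatedly move to $(i-1,\lfloor a/2\rfloor)$ while $i>0$ and all coordinates of $a$ are odd. If now $i=0$, the sweep is over. Otherwise, move to the next sibling by advancing the parity vector $b=a\bmod2$.

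Apart from the inputs, the state consists of one arm with its depth, pull count and reward sum, a round counter, and the two numbers $U$ and $\epsilon$. Each pull or move takes $O(d)$ operations. Each visit causes at most one downward or sideways move, and each upward move undoes an earlier downward move. The total time is therefore $O(dT)$. ∎

**Remark (memory in bits).** A cube is entered only after its parent has been fully sampled, so $i\le1+\frac12\log_2T$. Also, $(1-U)/\lambda$ is a sum of at most $T$ dyadic side lengths, each at least $T^{-1/2}$. So the state, apart from the reward sum, fits in $O(d\log T)$ bits. To include that sum, round each reward down to a multiple of $1/T$ and take $\lambda=\lceil L\rceil+2$. Rounding changes a completed average by at most $1/T\le h$, so $|\bar r-\mu(x)|\le\lambda h$ still holds in (3). The proof then applies unchanged, and the whole state occupies $O(d\log T)$ bits.
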